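\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\X}{\mathbb{X}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cF}{\mathcal{F}}

\title{Exact Almost Sure Rates for Shannon Entropy Estimation\\ under Power Tail Conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The estimation of the Shannon entropy is studied for distributions on the positive integers that satisfy $k_0x^{-p}\le\mu(x)\le k_1x^{-p}$. For $1<p<2$, Silva's data-driven estimator has almost sure error $O(n^{-(1-1/p)/(2+1/p)})$, and the classical plug-in estimator has error of order $n^{-(1-1/p)}$. We prove that the optimal almost sure error is an explicit constant times
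\[
n^{-(1-1/p)}\,(\ln n)^{-\frac14-\frac1{2p}}\exp\Big(-\tfrac2p\sqrt{(p-1)\ln\rho\,\ln n}\Big),
\qquad \rho=\frac{\sqrt{k_1}+\sqrt{k_0}}{\sqrt{k_1}-\sqrt{k_0}}.
\]
One estimator, which is given none of $p,k_0,k_1$, attains this bound for every distribution in the class. No estimator can lower the constant, even if it knows the three parameters. The same sequence is the exact asymptotic minimax risk. For $p\ge2$, the same estimator obeys a law of the iterated logarithm with the optimal constant.
\end{abstract}

\section{Introduction}
On a finite alphabet, the difficulty of estimating the Shannon entropy from $n$ independent samples is well understood. When the alphabet is large, the error of the plug-in estimator is dominated by its bias. Linear programming and polynomial approximation reduce this bias by a logarithmic factor, and no larger gain is possible \citep{valiant,jiao,wu}. Roughly, the best estimators do with $n$ samples what the plug-in estimator does with $n\ln n$ samples \citep[see also][]{hao}.

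On a countably infinite alphabet, the plug-in estimator is strongly consistent whenever the entropy is finite, but no estimator has a universal rate of convergence \citep{antos}. Rates therefore require a restriction on the distribution, such as a bound on a moment of the information \citep{cohen} or a tail condition.

\subsection{Power Tails}
The standard tail condition, introduced in this problem by \citet[Th.~7]{antos}, is
\begin{equation}\label{eq:tail}
k_0x^{-p}\le\mu(x)\le k_1x^{-p}\qquad\text{for all }x\ge1,
\end{equation}
with $p>1$. They showed that for $1<p<2$ the mean error of the plug-in estimator has exact order $n^{-(1-1/p)}$. Under the same condition, \citet[Sec.~5]{silva} studied almost sure rates for a plug-in estimator restricted to a data-driven set. With a threshold tuned to $p$, he obtained the rate
\begin{equation}\label{eq:silva}
O\big(n^{-\frac{1-1/p}{2+1/p}}\big).
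\end{equation}
For exponential tails he obtained $O(n^{-q})$ for any prescribed $q<1/2$.

Later work has refined the analysis of particular estimators. \citet{hashino} found the leading constant of the plug-in bias under regular variation. \citet{mesner} proved that the harmonic estimator has mean square error $\mathrm{Var}(\ln\mu(X_1))/n+O(n^{-2(1-1/p)})$, that its bias has order $n^{-(1-1/p)}$ for the zeta distribution, and that it is efficient when $\mu(x)=o(x^{-2})$. Normal laws and Berry--Esseen bounds for light tails are given by \citet{zhang} and \citet{yu}. For $1<p<2$, none of these results goes below the order $n^{-(1-1/p)}$. We know of no earlier determination of the best rate under \eqref{eq:tail} in this range, in the almost sure or in the minimax sense.

\subsection{From Rate Bounds to Exact Rates}
This work determines the optimal almost sure rate under \eqref{eq:tail}, with its constant, for every $p>1$. For $1<p<2$, the finite alphabet theory would suggest the rate $(n\ln n)^{-(1-1/p)}$. The true rate is smaller than this by more than any power of $\ln n$, and its order depends on the ratio $k_1/k_0$. The reason is that \eqref{eq:tail} confines the probabilities of neighboring symbols to an interval that stays away from zero. On such an interval, polynomials approximate $-t\ln t$ at a geometric rate.

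Several ideas are borrowed. The closest methodological precedent is \citet{eden}, who estimate the support size when each probability is predicted within a constant factor. They group the symbols by predicted probability and use Chebyshev polynomials on each group. Fitting a mixing measure to the observed frequencies of frequencies goes back to \citet{efron} and \citet{valiant}, and a localized form is due to \citet{han}. Our converse uses moment-matched priors \citep{lepski,cai,jiao,wu}. These are combined across sample sizes by independent signs, as is usual for individual lower bounds \citep{lugosi}. The new elements are the matching computation of the number of usable moments at each location in the tail, a pair of one-sided approximations whose gap is asymptotically optimal, and a data-driven interval that makes adaptation free even at the level of the constant.

Section~\ref{sec:pre} fixes notation and states the approximation results that we need. Section~\ref{sec:est} defines the estimator, and Section~\ref{sec:main} states the theorems, which are proved in Section~\ref{sec:proofs}. Section~\ref{sec:final} discusses their scope. Auxiliary statements are proved in the appendices.

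\section{Preliminaries}\label{sec:pre}
Let $\X=\{1,2,\dots\}$ and $\phi(t)=-t\ln t$. The entropy of a probability $\mu$ on $\X$ is $H(\mu)=\sum_x\phi(\mu(x))$. Let $X_1,X_2,\dots$ be i.i.d.\ with law $\mu$, and let $\PP_\mu$ be the law of this process. An estimator $\tilde H_n$ is any real function of $X_1^n=(X_1,\dots,X_n)$. We write $N_x$ for the number of occurrences of $x$ in $X_1^n$, and
\[
L=\ln n,\qquad \lambda_x=n\mu(x),\qquad \bar H_n=-\frac1n\sum_{i=1}^n\ln\mu(X_i),\qquad \sigma(\mu)^2=\mathrm{Var}_\mu(\ln\mu(X_1)).
\]
The oracle average $\bar H_n$ has mean $H(\mu)$. We also write $\nu(f)=\int f\,d\nu$ and $\pi_k(t)=e^{-t}t^k/k!$.

Let $\cZ=\cZ(p,k_0,k_1)$ be the set of probabilities that satisfy \eqref{eq:tail}. Whenever this class appears, we assume that
\[
p>1\qquad\text{and}\qquad 0<k_0<1/\zeta(p)<k_1,
\]
where $\zeta(p)=\sum_xx^{-p}$. For other positive $k_0,k_1$ the class has at most one element. The following notation is used throughout:
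\begin{equation}\label{eq:const}
\alpha=\frac1p,\quad \beta=1-\frac1p,\quad w=\frac{k_1-k_0}2,\quad \tau=\frac{w^2}{4k_1},\quad
\rho=\frac{\sqrt{k_1}+\sqrt{k_0}}{\sqrt{k_1}-\sqrt{k_0}},\quad \gamma=\ln\rho .
\end{equation}
The letters $C$ and $c$ denote positive constants that depend only on $p,k_0,k_1$ and may change from line to line. Further dependence is shown by a subscript. The relation $\sim$ means that the ratio tends to one.

\subsection{Approximation results for the entropy function}
For $I=[u,v]$ with $0<u<v$, put $w_I=(v-u)/2$ and $\rho_I=(\sqrt v+\sqrt u)/(\sqrt v-\sqrt u)$. Let $\|\cdot\|_I$ be the uniform norm on $I$, and let $E_K(f;I)$ be the distance in this norm from $f$ to the polynomials of degree at most $K$. The Chebyshev polynomials of $I$ are defined by
\begin{equation}\label{eq:param}
T_j(t)=\cos j\vartheta,\qquad t=\tfrac{u+v}2-w_I\cos\vartheta .
\end{equation}
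The zeros of $T_j$ lie in $I$, and its leading coefficient has modulus at most $(2/w_I)^j$. A point $t=-s\le0$ corresponds to $\vartheta=i\xi$, where $\xi\ge\ln\rho_I$ and $s=w_I(\cosh\xi-\cosh\ln\rho_I)$.

The bias that we have to remove is described by the functions
\[
h(t)=\int_0^\infty\frac{t}{t+s}\,e^{-s}\,ds,\qquad b(t)=e^{-t}h(t),\qquad t\ge0 .
\]
Splitting the integral at $\epsilon\in(0,1]$ gives
\begin{equation}\label{eq:hbound}
0\le h(t)\le\min\{1,\ \epsilon+t\ln(e/\epsilon)\}.
\end{equation}

Our one-sided approximations come from a classical device of the moment problem, interpolation of the Cauchy kernel \citep{krein}. Let $R$ be a real polynomial of degree at most $D$ with no zero in $(-\infty,0]$. Since $h(t)=1-\int_0^\infty se^{-s}(t+s)^{-1}ds$, the function
\begin{equation}\label{eq:QR}
Q_R(t)\equiv h(t)+R(t)\int_0^\infty\frac{se^{-s}\,ds}{(t+s)R(-s)}
=1-\int_0^\infty\frac{R(-s)-R(t)}{t+s}\,\frac{se^{-s}}{R(-s)}\,ds
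\end{equation}
is a polynomial of degree at most $D-1$.

\begin{lemma}\label{lem:major}
For every $I$ and $d\ge1$ there is a polynomial $Q$ of degree at most $2d-1$ such that $0\le Q-h\le2w_I\rho_I^{1-2d}\,T_d^2$ on $[0,\infty)$. In particular, $E_{j-1}(h;I)\le2w_I\rho_I^{2-j}$ for $j\ge2$.
\end{lemma}
\begin{proof}
Take $R=T_d^2$. The first integral in \eqref{eq:QR} is positive and at most
\[
\int_{\ln\rho_I}^\infty\frac{w_I\sinh\xi}{\cosh^2(d\xi)}\,d\xi\le2w_I\int_{\ln\rho_I}^\infty e^{-(2d-1)\xi}\,d\xi\le 2w_I\rho_I^{1-2d}.
\]
The second claim follows with $d=\lfloor j/2\rfloor$.
\end{proof}

The exact constant requires two finer statements, both in terms of
\[
a_K\equiv w\,\rho^{-K}K^{-2},\qquad K\ge1 .
\]

\begin{lemma}\label{lem:best}
$E_K(\phi;[k_0,k_1])\sim a_K$ as $K\to\infty$.
\end{lemma}

\begin{lemma}\label{lem:sandwich}
For every $\epsilon>0$ there are $\eta_0\in(0,k_0)$ and $K_0$ with the following property. For all $K\ge K_0$ and $\lambda>0$, there are polynomials $Q^-,Q^+$ of degree at most $K$ such that
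\[
Q^-\le h\le Q^+\ \text{ on }[\lambda(k_0-\eta_0),\lambda(k_1+\eta_0)],\qquad
Q^+-Q^-\le(2+\epsilon)\lambda a_K\ \text{ on }[\lambda k_0,\lambda k_1].
\]
\end{lemma}

Lemma~\ref{lem:best} is an asymptotic formula of Bernstein's type \citep[Ch.~7]{timan}; a short proof is included in Appendix~\ref{app:best}. Lemma~\ref{lem:sandwich} is proved in Appendix~\ref{app:sandwich}. Its essential feature is that the two inequalities hold on a strictly larger interval, independent of $K$, at almost no cost in the gap. This is what allows the estimator to work with estimated endpoints.

\section{A Data-Driven Bias-Corrected Estimator}\label{sec:est}
Let $n\ge3$ and let $\psi$ be the digamma function, with the convention $0\cdot\psi(0)=0$. We start from the digamma estimator of \citet{grassberger},
\[
H_n^G=\ln n-\frac1n\sum_xN_x\psi(N_x),
\]
which differs from the harmonic estimator by $O(1/n)$. It underestimates the entropy by about $\frac1n\sum_xb(\lambda_x)$ (Proposition~\ref{prop:good} below). We estimate this sum separately on short ranges of symbols.

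\emph{Cells.} A cell is a nonempty set $B=\X\cap[y_B,e^{1/L^2}y_B)$, where $y_B=e^{j/L^2}$ for an integer $0\le j\le L^4$. There are at most $L^4+1$ cells, and they cover all $x\le e^{L^2}$. The target in $B$ is $\nu_B(b)$, where $\nu_B=\sum_{x\in B}\delta_{\lambda_x}$.

\emph{Confidence sets.} Let $F_{B,k}$ be the number of $x\in B$ with $N_x=k$. Let $\cC_B$ be the set of positive measures $\nu$ on $[0,\infty)$, of total mass $|B|$, such that
\begin{equation}\label{eq:conf}
\big|\sqrt{\nu(\pi_k)}-\sqrt{F_{B,k}}\big|\le L\qquad\text{for all integers }0\le k\le L .
\end{equation}
If $\cC_B$ is empty, we put $\hat b_B=0$. Otherwise we continue as follows.

\emph{A data-driven interval.} Let $\eta=L^{-3/10}$ and
\begin{gather*}
\hat u_B=\sup\{u\ge0:\text{some }\nu\in\cC_B\text{ is carried by }[u,\infty)\},\\
\hat v_B=\inf\{v\ge0:\text{some }\nu\in\cC_B\text{ is carried by }[0,v]\},\\
\hat I_B=\{t\ge0:\ e^{-\eta}\hat u_B\le t\le e^{\eta}\hat v_B\}.
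\end{gather*}
Let $\cC_B^*$ consist of the members of $\cC_B$ that are carried by $\hat I_B$. If there are none, let $\cC_B^*=\cC_B$.

\emph{The estimator.} We take the midpoint of the remaining values:
\begin{equation}\label{eq:est}
\hat b_B=\frac12\Big(\inf_{\nu\in\cC_B^*}\nu(b)+\sup_{\nu\in\cC_B^*}\nu(b)\Big),\qquad
\hat H_n=H_n^G+\frac1n\sum_B\hat b_B .
\end{equation}
None of $p,k_0,k_1$ enters this definition.

\section{Exact Rates of Convergence}\label{sec:main}
With the notation in \eqref{eq:const}, define
\begin{equation}\label{eq:rate}
\kappa=\sqrt{\frac{\alpha\beta\ln n}{\gamma}},\qquad
r_n=\frac{w(\rho-1)}{(p-1)\,\rho^{\alpha}(e\tau)^{\beta}}\sqrt{\frac\pi\gamma}\;\,n^{-\beta}\,\kappa^{\beta-3/2}\,\rho^{-2\kappa}.
\end{equation}
This is a constant multiple of the sequence in the abstract. The main result is the following.

\begin{theorem}\label{th:main}
Let $1<p<2$, and let $\hat H_n$ be the estimator in \eqref{eq:est}.
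\begin{itemize}
\item[i)] For every $\mu\in\cZ$,
\[
\limsup_{n\to\infty}\frac{|\hat H_n-H(\mu)|}{r_n}\le1,\qquad\PP_\mu\text{-a.s.}
\]
\item[ii)] For every sequence of estimators $(\tilde H_n)$, which may depend on $p,k_0,k_1$, there is $\mu\in\cZ$ such that
\[
\limsup_{n\to\infty}\frac{|\tilde H_n-H(\mu)|}{r_n}\ge1,\qquad\PP_\mu\text{-a.s.}
\]
\item[iii)] For every $s\in[1,\infty)$,
\[
\inf_{\tilde H_n}\sup_{\mu\in\cZ}\big(\EE_\mu|\tilde H_n-H(\mu)|^s\big)^{1/s}
\ \sim\ \sup_{\mu\in\cZ}\big(\EE_\mu|\hat H_n-H(\mu)|^s\big)^{1/s}\ \sim\ r_n .
\]
\end{itemize}
\end{theorem}

Part i) has the same hypothesis as \eqref{eq:silva}, more than doubles its exponent, and needs no tuning. It also improves on the plug-in and harmonic estimators, since $r_n=o(n^{-\beta}(\ln n)^{-M})$ for every $M$. In part ii) the distribution does not change with $n$, so it is a converse to the almost sure statement itself.

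The shape of $r_n$ has an informal explanation. Symbols with expected count about $e^{-z}$ carry mass about $n^{-\beta}e^{-\beta z}$. The sample reveals about $K=\alpha L/z$ moments of their probabilities, and this leaves a relative uncertainty of about $\rho^{-K}$. The resulting error $n^{-\beta}\exp(-\beta z-\alpha\gamma L/z)$ is largest when $K=\kappa$. So the decisive symbols are those with expected count $e^{-\Theta(\sqrt{\ln n})}$, almost all of which are absent from the sample.

For lighter tails, the fluctuation of the oracle average dominates.

\begin{theorem}\label{th:lil}
Let $p\ge2$.
\begin{itemize}
\item[i)] For every $\mu\in\cZ$,
\begin{equation}\label{eq:lil}
\limsup_{n\to\infty}\sqrt{\frac n{2\ln\ln n}}\;|\hat H_n-H(\mu)|=\sigma(\mu),\qquad\PP_\mu\text{-a.s.}
\end{equation}
\item[ii)] For every sequence of estimators $(\tilde H_n)$ and every $\epsilon\in(0,1)$, there is $\mu\in\cZ$ for which the upper limit in \eqref{eq:lil}, with $\tilde H_n$ in place of $\hat H_n$, is at least $(1-\epsilon)\sigma(\mu)$, $\PP_\mu$-a.s.
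\end{itemize}
\end{theorem}

The estimator uses the order of the symbols, which is part of condition \eqref{eq:tail}. The last result shows that it still improves on \eqref{eq:silva} if that order is arbitrary and the lower bound in \eqref{eq:tail} is dropped.

\begin{theorem}\label{th:robust}
Let $p>1$, and suppose that $\mu(x)\le k_1x^{-p}$ for all $x$ after some relabeling of the support. Then
\[
|\hat H_n-H(\mu)|=O\big(n^{-(1-1/p)}\ln^2n+\sqrt{\ln\ln n/n}\,\big),\qquad\PP_\mu\text{-a.s.}
\]
If $p>2$, then \eqref{eq:lil} holds. In particular, it holds for exponential tails and for finite supports.
\end{theorem}

\section{Proofs of the Main Results}\label{sec:proofs}

\subsection{Common ingredients}
We use three classical facts; see \citet{durrett} for the first two.
\begin{itemize}
\item The Hartman--Wintner law states that \eqref{eq:lil} holds with $\bar H_n$ in place of $\hat H_n$ whenever $\sigma(\mu)<\infty$.
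\item L\'evy's Borel--Cantelli lemma states that if $(\cF_i)$ is a filtration, $A_i\in\cF_{i+1}$, and $\sum_i\PP(A_i|\cF_i)=\infty$ a.s., then a.s.\ infinitely many $A_i$ occur.
\item The inequality of \citet{rosenthal} states that, for independent centered $Y_x$ and $s\ge2$, one has $\EE|\sum Y_x|^s\le C_s[(\sum\EE Y_x^2)^{s/2}+\sum\EE|Y_x|^s]$.
\end{itemize}

Put $\alpha'=(1+\alpha)/2$, so that $\alpha'<1<p\alpha'$. Taking $\epsilon=\min\{1,t\}$ in \eqref{eq:hbound} gives the first bound below. The second holds under the hypothesis of Theorem~\ref{th:robust}, as one sees by splitting the sum at rank $n^\alpha$:
\begin{equation}\label{eq:count}
b(t)+\pi_1(t)\le C\min\{1,t^{\alpha'}\},\qquad \sum_x\min\{1,\lambda_x^{\alpha'}\}\le Cn^\alpha .
\end{equation}
Under the same hypothesis $\sum_x\mu(x)^{\alpha'}\le C$, so every moment of $\ln\mu(X_1)$ is bounded uniformly in $\mu$.

\begin{proposition}\label{prop:good}
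Let $\mu$ satisfy the hypothesis of Theorem~\ref{th:robust}. Let $\cG_n$ be the event that $\nu_B\in\cC_B$ for every cell $B$ and that
\[
\Big|n(H_n^G-\bar H_n)+\sum_xb(\lambda_x)\Big|\le n^{2\alpha/3}.
\]
Then $\PP_\mu(\cG_n^c)\le C_Mn^{-M}$ for every $M>0$. In particular, almost surely $\cG_n$ holds for all large $n$.
\end{proposition}

The proof is in Appendix~\ref{app:good}. On $\cG_n$, every $\nu\in\cC_B$ satisfies $|\sqrt{\nu(\pi_k)}-\sqrt{\nu_B(\pi_k)}|\le2L$ for $k\le L$. Hence
\begin{equation}\label{eq:dev}
|\nu(\pi_k)-\nu_B(\pi_k)|\le4L^2\big(\sqrt{\nu_B(\pi_k)}+1\big),\qquad \nu(\pi_k)\le2\nu_B(\pi_k)+8L^2 .
\end{equation}
Also, \eqref{eq:hbound} with $\epsilon=1/|B|$ shows that every $\nu$ of mass $|B|$ satisfies
\begin{equation}\label{eq:crude}
\nu(b)\le\nu(\pi_0),\qquad \nu(b)\le1+(L^2+2)\,\nu(\pi_1).
\end{equation}

The strength of the signal carried by the $K$th moment near the symbol $y$ will be measured by
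\[
S_K(y)=\frac{y\,(\tau ny^{-p})^K}{K!}.
\]
Define the thresholds
\begin{equation}\label{eq:xK}
x_K=n^{\frac K{pK-1}}\Big(\frac{e\tau}K\Big)^{\alpha},\qquad\text{so that}\qquad
\ln x_K=\alpha L+\frac{\alpha^2L}{K-\alpha}+\alpha\ln\frac{e\tau}K .
\end{equation}
They decrease to zero as $K\to\infty$. We have $S_K(y)=(e\tau/K)^\alpha\,\frac{(K/e)^K}{K!}\,(x_K/y)^{pK-1}$, so Stirling's formula gives
\begin{equation}\label{eq:S}
cK^{-3/2}(x_K/y)^{pK-1}\le S_K(y)\le C(x_K/y)^{pK-1}.
\end{equation}
Let $\delta=L^{-1/4}$. The upper bound uses the $K$th moment below $e^{-\delta}x_K$, and the converse shows that it is invisible above $e^{\delta}x_K$. Both arguments lead to the following sum, which is evaluated in Appendix~\ref{app:sum}.

\begin{proposition}\label{prop:sum}
Let $J_K=a_K\int_{x_{K+1}}^{x_K}y^{-p}\,dy$ and $\cK_n=\{K:|K-\kappa|\le\kappa^{2/3}\}$. Then
\[
\sum_{K\ge1}J_K\sim\sum_{K\in\cK_n}J_K\sim r_n ,
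\]
and $(x_K/x_{K+1})^{p-1}\to\rho$ uniformly over $K\in\cK_n$.
\end{proposition}

\subsection{Theorem \ref{th:main}: achievability}
We prove that for every $p>1$,
\begin{equation}\label{eq:key}
|\hat H_n-\bar H_n|\le(1+o(1))\,r_n\qquad\text{on }\cG_n .
\end{equation}
Throughout the proof, $\cG_n$ holds and $n$ is large. All asymptotic statements are uniform over $\mu\in\cZ$, over the samples in $\cG_n$, and over the cells.

Note that $nr_n=n^\alpha e^{-O(\sqrt L)}$. By the first bound in \eqref{eq:count}, $\sum_{x>e^{L^2}}b(\lambda_x)\le Cn^{\alpha'}e^{-(p\alpha'-1)L^2}\le C$. The definition of $\cG_n$ therefore gives
\begin{equation}\label{eq:decomp}
n|\hat H_n-\bar H_n|\le\sum_B|\hat b_B-\nu_B(b)|+o(nr_n).
\end{equation}

\subsubsection{Reduction to the central cells}
Let $\ell=\lceil L^{3/5}\rceil$ and $\lambda_B=ny_B^{-p}$. Both $\hat b_B$ and $\nu_B(b)$ lie between $0$ and $\sup_{\cC_B}\nu(b)$.

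The cells with $\lambda_B>\ell$ contain at most $Cn^\alpha$ symbols, each with $\lambda_x\ge k_0\ell/2$. By \eqref{eq:dev} and the first bound in \eqref{eq:crude}, they contribute at most $Cn^\alpha e^{-k_0\ell/2}+CL^6$ to \eqref{eq:decomp}.

The cells with $\lambda_B<e^{-\ell}$ contain only symbols $x>n^\alpha e^{\alpha\ell}$, and for these $\sum\lambda_x\le Cn^\alpha e^{-\beta\ell}$. By \eqref{eq:dev} and the second bound in \eqref{eq:crude}, they contribute at most $CL^2n^\alpha e^{-\beta\ell}+CL^8$.

Both contributions are $o(nr_n)$. We call the remaining cells \emph{central}. A central cell has $|\ln y_B-\alpha L|\le\ell$ and $|B|\sim y_B/L^2$. Define
\[
K_B=\max\{K\le\ell:\ e^\delta y_B\le x_K\}.
\]
For $K=\lceil L^{1/3}\rceil$, \eqref{eq:xK} gives $\ln x_K-\alpha L\sim\alpha^2L^{2/3}$, which exceeds $\ell+\delta$. Hence
\begin{equation}\label{eq:scales}
L^{1/3}\le K_B\le\ell,\qquad \delta K_B\ge L^{1/12},\qquad \eta K_B\ge L^{1/30},\qquad \eta=o(\delta).
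\end{equation}
In the next two steps we fix a central cell and write $y,\lambda,K$ for $y_B,\lambda_B,K_B$. By \eqref{eq:tail}, $\nu_B$ is carried by $[u,v]$, where $u=e^{-p/L^2}k_0\lambda$ and $v=k_1\lambda$.

\subsubsection{Estimation error analysis}
The uncertainty that the confidence set leaves about a polynomial $P$ is the seminorm
\[
\Delta(P)=\sup_{\nu,\nu'\in\cC_B}\big|\nu(e^{-t}P)-\nu'(e^{-t}P)\big| .
\]
Let $I^\circ=[e^\eta k_0\lambda,\,e^{-\eta}k_1\lambda]$.

\begin{lemma}\label{lem:noise}
If $P$ has degree at most $K$ and $\|P-h\|_{I^\circ}\le\lambda\rho^{-K}$, then
\[
\Delta(P)\le\Xi_B\equiv n^{2\alpha/3}+|B|\lambda a_K/L .
\]
\end{lemma}
\begin{proof}
Expand $P=\sum_{j\le K}c_jT_j$ in the Chebyshev polynomials of $I^\circ$. We have $\rho_{I^\circ}\ge\rho$ and $e^{-C\eta}w\lambda\le w_{I^\circ}\le w\lambda$. For $j\ge2$, orthogonality and Lemma~\ref{lem:major} give $|c_j|\le2E_{j-1}(P;I^\circ)\le C\lambda\rho^{-j}$. For $j\le1$, \eqref{eq:hbound} with $\epsilon=e^{-\ell}\le\lambda$ gives $|c_j|\le2\|P\|_{I^\circ}\le CL\lambda$. Thus $|c_j|\le CL\lambda\rho^{-j}$ for all $j$.

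The zeros of $T_j$ lie in $[0,v]$, so its coefficient of $t^k$ has modulus at most $e^{C\eta K}(2/(w\lambda))^j\binom jkv^{j-k}$. Moreover, $e^{-t}t^k=k!\,\pi_k(t)$ and $\nu_B(\pi_k)\le yv^k/k!$. By \eqref{eq:dev},
\[
\Delta(T_j)\le8L^2e^{C\eta K}\Big(\frac2{w\lambda}\Big)^j\sum_{k=0}^j\binom jkv^{j-k}\Big(\sqrt{y\,k!\,v^k}+k!\Big).
\]
With $i=j-k$ we have
\[
\binom jkv^{i}\sqrt{k!\,v^k}\le\sqrt{j!\,v^j}\,\frac{(jv)^{i/2}}{i!},\qquad \binom jkv^ik!=j!\,\frac{v^i}{i!}.
\]
Put $V_j=j!/(\tau\lambda)^j$. Since $(2/(w\lambda))^2v=1/(\tau\lambda)$ and $2/w\le1/\tau$, it follows that
\[
\Delta(T_j)\le8L^2e^{C\eta K+v+\sqrt{Kv}}\big(\sqrt{yV_j}+V_j\big).
\]
The sequences $\rho^{-j}\sqrt{V_j}$ and $\rho^{-j}V_j$ are log-convex, so on $\{0,\dots,K\}$ each is largest at an endpoint. Summing over $j$, we obtain
\begin{equation}\label{eq:noise}
\Delta(P)\le CL^4\lambda\,e^{C\eta K+v+\sqrt{Kv}}\Big[\sqrt y+\rho^{-K}\big(\sqrt{yV_K}+V_K\big)\Big].
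\end{equation}
The factor in front of the bracket is at most $e^{C\ell}=n^{o(1)}$. So the term $\sqrt y$ contributes at most $n^{\alpha/2+o(1)}$. If $\lambda\ge1/L$, then $V_K\le(\ell L/\tau)^\ell=n^{o(1)}$, and the same bound covers all of \eqref{eq:noise}.

If $\lambda<1/L$, then $v+\sqrt{Kv}\le C$. Since $e^\delta y\le x_K$, \eqref{eq:S} and \eqref{eq:scales} give
\[
V_K=y/S_K(y)\le CyK^{3/2}e^{-\delta(pK-1)}\le ye^{-\delta K}.
\]
The remaining part of \eqref{eq:noise} is then at most
\[
CL^4\lambda y\rho^{-K}e^{(C\eta-\delta/2)K}\le CL^8e^{-\delta K/4}\,|B|\lambda a_K\le|B|\lambda a_K/L,
\]
again by \eqref{eq:scales}.
\end{proof}

\subsubsection{Approximation error analysis}
Fix $\epsilon\in(0,1)$. We show that for large $n$,
\begin{equation}\label{eq:cell}
|\hat b_B-\nu_B(b)|\le(1+\epsilon)|B|\lambda a_K+5\,\Xi_B .
\end{equation}
Since $\nu_B\in\cC_B$, we have $\hat u_B\ge u$ and $\hat v_B\le v$. Hence $\hat I_B\subset[e^{-\eta}u,e^\eta v]$. There are two cases.

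\medskip\noindent\textbf{The interval $\hat I_B$ contains $[u,v]$.}
Then $\nu_B\in\cC_B^*$. Take $\eta_0$ and $Q^\pm$ from Lemma~\ref{lem:sandwich}. For large $n$, every $\nu\in\cC_B^*$ is carried by $[\lambda(k_0-\eta_0),\lambda(k_1+\eta_0)]$, and Lemma~\ref{lem:noise} applies to $Q^\pm$. Therefore
\[
\nu_B(e^{-t}Q^-)-\Xi_B\le\nu(b)\le\nu_B(e^{-t}Q^+)+\Xi_B\qquad\text{for all }\nu\in\cC_B^*.
\]
By the extremal property of the Chebyshev polynomials, a polynomial of degree at most $K$ that is bounded by $1$ on $[-1,1]$ is bounded by $e^{K\sqrt{2z}}$ on $[-1-z,1+z]$. Passing from $[\lambda k_0,\lambda k_1]$ to $[u,v]$ corresponds to $z=O(L^{-2})$, and $K=o(L)$. Hence $Q^+-Q^-\le(2+2\epsilon)\lambda a_K$ on $[u,v]$.

The set $\{\nu(b):\nu\in\cC_B^*\}$ thus has diameter at most $(2+2\epsilon)|B|\lambda a_K+2\Xi_B$. It contains $\nu_B(b)$ and has midpoint $\hat b_B$, which gives \eqref{eq:cell}.

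\medskip\noindent\textbf{The interval $\hat I_B$ does not contain $[u,v]$.}
Here we show that all of $\cC_B$ gives nearly the same value. Either $\hat u_B>e^\eta u$ or $\hat v_B<e^{-\eta}v$. Let $I'=[u',v']$ be $[e^\eta u,v]$ in the first case, and $[u,e^{-\eta}v]$ otherwise. In both cases $I'\supset I^\circ$, and there are $\nu_1,\nu_2\in\cC_B$ carried by $[u',\infty)$ and $[0,v']$, respectively.

Since $v'/u'=(k_1/k_0)e^{p/L^2-\eta}$, we have $\rho_{I'}\ge\rho e^{c\eta}$. Apply Lemma~\ref{lem:major} to $I'$ with $d=\lfloor(K-1)/2\rfloor$. This gives $Q$ with $0\le Q-h\le MT_d^2$ on $[0,\infty)$, where by \eqref{eq:scales}
\[
M=2w_{I'}\rho_{I'}^{1-2d}\le C\lambda\rho^{-K}e^{-c\eta K}=o(\lambda a_K).
\]
The polynomial $1-T_d^2$ is $(t-u')(v'-t)$ times the square of a real polynomial. So $1-T_d^2=P_1+P_2$, where
\[
P_1=(1-T_d^2)\frac{v'-t}{v'-u'}\ge0\ \text{ on }[u',\infty),\qquad
P_2=(1-T_d^2)\frac{t-u'}{v'-u'}\ge0\ \text{ on }[0,v'].
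\]
Comparing any $\nu\in\cC_B$ with $\nu_i$ gives $\nu(e^{-t}P_i)\ge-\Delta(P_i)$. Therefore
\[
0\le\nu(e^{-t}Q)-\nu(b)\le M\,\nu(e^{-t}T_d^2)\le M|B|+\Delta(MP_1)+\Delta(MP_2).
\]
The polynomials $Q$, $Q+MP_1$ and $Q+MP_2$ have degree at most $2d+1\le K$, and they are within $2M$ of $h$ on $I'$. Lemma~\ref{lem:noise} gives $\Delta(Q)\le\Xi_B$ and $\Delta(MP_i)\le2\Xi_B$.

It follows that $\{\nu(b):\nu\in\cC_B\}$ has diameter at most $M|B|+5\Xi_B$. Its closed convex hull contains both $\nu_B(b)$ and $\hat b_B$, so \eqref{eq:cell} holds again.

\subsubsection{Summation over the cells}
Let $\Sigma_n=\sum|B|\lambda_Ba_{K_B}$, where the sum runs over the central cells. Since $\epsilon$ is arbitrary and $L^4n^{2\alpha/3}=o(nr_n)$, \eqref{eq:decomp} and \eqref{eq:cell} give
\[
n|\hat H_n-\bar H_n|\le(1+o(1))\Sigma_n+o(nr_n).
\]
The cells with $K_B=\ell$ contribute to $\Sigma_n$ at most $Cn\rho^{-\ell}\sum_{x\ge(n/\ell)^\alpha}x^{-p}\le Cn^\alpha\ell\rho^{-\ell}=o(nr_n)$.

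For any other central cell, the interval $Y_B=[e^\delta y_B,e^{\delta+1/L^2}y_B)$ lies in $(x_{K_B+1},x_1]$. So each of its points lies in some $(x_{K+1},x_K]$ with $a_K\ge a_{K_B}$. The intervals $Y_B$ are disjoint, and $|B|\lambda_B\sim n\int_{Y_B}y^{-p}dy$. These cells therefore contribute at most $(1+o(1))\,n\sum_KJ_K$. Proposition~\ref{prop:sum} now proves \eqref{eq:key}.

Suppose that $p<2$. Then $\beta<1/2$, so $\bar H_n-H(\mu)=o(r_n)$ a.s.\ by the Hartman--Wintner law. Part i) follows from \eqref{eq:key} and Proposition~\ref{prop:good}.

For the upper bound in iii), note that \eqref{eq:conf} gives $\nu(\pi_1)\le2F_{B,1}+2L^2$ on $\cC_B$, and that $\sum_BF_{B,1}\le n$. By \eqref{eq:crude}, $|\hat H_n|\le CL^2$ for every sample. Rosenthal's inequality bounds the $L_s$ norm of $\bar H_n-H(\mu)$ by $C_sn^{-1/2}$. Hence, uniformly over $\cZ$,
\[
\big(\EE_\mu|\hat H_n-H(\mu)|^s\big)^{1/s}\le(1+o(1))r_n+C_sn^{-1/2}+CL^2\,\PP_\mu(\cG_n^c)^{1/s}=(1+o(1))r_n .
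\]

\subsection{Theorem \ref{th:main}: converse}

\subsubsection{Two priors}
Let $\Theta$ be the set of sequences $\theta=(\theta_x)_{x\ge2}$ in $[k_0,k_1]$ with $\theta_x=1/\zeta(p)$ for $x\le x_*$. Put
\[
\mu_\theta(x)=\theta_xx^{-p}\quad(x\ge2),\qquad \mu_\theta(1)=1-\sum_{x\ge2}\theta_xx^{-p}.
\]
Since $k_0<1/\zeta(p)<k_1$, we can fix $x_*$ so large that $\mu_\theta\in\cZ$ for all $\theta\in\Theta$.

We use the duality between approximation and moment matching \citep{lepski,wu}. For a continuous $f$ on a compact interval $I$, it provides two probabilities on $I$ whose moments agree up to order $K$ and whose integrals of $f$ differ by $2E_K(f;I)$. Apply this to $\phi$ on $[k_0,k_1]$, and mix each measure with the point mass at $k_1$, giving the latter weight $1/L$. We obtain probabilities $\Omega_K^\pm$ with equal moments up to order $K$ and with $\Omega_K^\pm(\{k_1\})\ge1/L$. By Lemma~\ref{lem:best},
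\begin{equation}\label{eq:gap}
\Omega_K^+(\phi)-\Omega_K^-(\phi)\sim2a_K\qquad\text{uniformly over }K\in\cK_n .
\end{equation}

Let $\Gamma_{n,K}=\X\cap(e^\delta x_{K+1},e^\delta x_K]$ and $\Gamma_n=\bigcup_{K\in\cK_n}\Gamma_{n,K}$. By \eqref{eq:xK}, $\ln x-\alpha L\sim\alpha^2L/\kappa$ uniformly on $\Gamma_n$, and this is of order $\sqrt L$. In particular, $\Gamma_n\subset[n^\alpha,n]$ for large $n$. Under the prior $\Pi_n^\pm$, the coordinates $(\theta_x)_{x\in\Gamma_n}$ are independent, and $\theta_x$ has law $\Omega_K^\pm$ for $x\in\Gamma_{n,K}$.

\begin{lemma}\label{lem:priors}
There is a sequence $\epsilon_n\to0$ such that the following holds for all large $n$ and every choice $\theta'$ of the coordinates outside $\Gamma_n$. Let $m_n(\theta')$ be the average of the means of $H(\mu_\theta)$ under $\Pi_n^+$ and $\Pi_n^-$. Then:
\begin{itemize}
\item[a)] $\Pi_n^\pm\big(|H(\mu_\theta)-m_n(\theta')\mp r_n|>\epsilon_nr_n\big)\le\epsilon_n$;
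\item[b)] the laws of $X_1^n$ under the two priors are at total variation distance at most $\epsilon_n$.
\end{itemize}
\end{lemma}
\begin{proof}
a) Up to a term that depends only on $\theta'$,
\[
H(\mu_\theta)=\phi(\mu_\theta(1))+\sum_{x\in\Gamma_n}x^{-p}\big(\phi(\theta_x)+p\,\theta_x\ln x\big).
\]
The first moments agree, so $\mu_\theta(1)$ has the same mean $\bar\mu$ under both priors. Its standard deviation is at most $C(\sum_{x\ge n^\alpha}x^{-2p})^{1/2}\le Cn^{\alpha/2-1}$. Since $\phi$ is Lipschitz on $[k_0,k_1]$, the variable $\phi(\mu_\theta(1))$ is within $Cn^{\alpha/2-1}$ of $\phi(\bar\mu)$ in $L_2$. Likewise, the sum over $\Gamma_n$ has standard deviation at most $CLn^{\alpha/2-1}=o(r_n)$.

By Proposition~\ref{prop:sum}, the ratios $x_K/x_{K+1}$ stay away from $1$ on $\cK_n$, so $a_K\sum_{x\in\Gamma_{n,K}}x^{-p}\sim J_K$ uniformly. By \eqref{eq:gap}, the two means of the sum differ by $(2+o(1))r_n$. Chebyshev's inequality gives a).

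b) Let $n'=n(1+1/L)$, and consider independent Poisson counts with means $n'\mu_\theta(x)$. Their total is Poisson with mean $n'$, so it is at least $n$ with probability $1-O(L^2/n)$. On that event, ordering the observations at random and keeping the first $n$ produces an i.i.d.\ sample from $\mu_\theta$. It therefore suffices to compare the two laws of the Poisson counts.

Poisson laws with means $t$ and $t'$ have Hellinger affinity $e^{-(\sqrt t-\sqrt{t'})^2/2}$, so their total variation distance is at most $|\sqrt t-\sqrt{t'}|$. Replacing the mean of the first count by $n'\bar\mu$ thus changes each law by at most $C\sqrt n\,n^{\alpha/2-1}=o(1)$. After this replacement, both laws are products, and their factors differ only on $\Gamma_n$.

Fix $x\in\Gamma_{n,K}$, and put $\lambda=n'x^{-p}$ and $D=K+1$. For large $n$ we have $\lambda\le1/L$ and $D\le L$. The two factors at $x$ are $P^\pm(k)=\int\pi_k(\lambda t)\,d\Omega_K^\pm(t)$, and $P^-(k)\ge\pi_k(\lambda k_1)/L$. From the identity
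\[
\sum_{k\ge0}\frac{\pi_k(\lambda t)\,\pi_k(\lambda t')}{\pi_k(\lambda k_1)}=\exp\Big(\frac{\lambda(k_1-t)(k_1-t')}{k_1}\Big)
\]
we obtain
\[
\chi^2(P^+\|P^-)\le L\sum_{j\ge0}\frac{(\lambda/k_1)^j}{j!}\,d_j^2,\qquad d_j=\int(k_1-t)^j\,d(\Omega_K^+-\Omega_K^-)(t).
\]
Here $d_j=0$ for $j<D$. Interpolation at the zeros of the Chebyshev polynomial $T_D$ of $[k_0,k_1]$ approximates a smooth $f$ within $2(w/2)^D\max|f^{(D)}|/D!$. Hence $|d_{D+i}|\le4(w/2)^D\binom{D+i}ik_1^i$. Using $\binom{D+i}i\le(D+1)^i$,
\[
\chi^2(P^+\|P^-)\le16L\,\frac{(\tau\lambda)^D}{D!}\sum_{i\ge0}\binom{D+i}i\frac{(k_1\lambda)^i}{i!}
\le16L\,\frac{(\tau\lambda)^D}{D!}\,e^{(D+1)k_1\lambda}\le CL\,\frac{S_D(x)}x .
\]
Since $x>e^\delta x_D$ and $pD-1\ge\kappa$ for large $n$, \eqref{eq:S} gives $S_D(x)\le Ce^{-\delta\kappa}$. The Kullback--Leibler divergence is additive over products and is bounded by $\chi^2$. So the divergence between the two products is at most $CLe^{-\delta\kappa}\sum_{x\le n}1/x\le CL^2e^{-cL^{1/4}}$. Pinsker's inequality gives b).
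\end{proof}

\subsubsection{The minimax risk}
Fix $\theta'$. Given $\tilde H_n$, let $Z$ be $(\tilde H_n-m_n(\theta'))/r_n$ truncated to $[-1,1]$. Let $\EE_\pm$ denote expectation over $\theta$ and the sample under $\Pi_n^\pm$. Outside the exceptional event in a), we have $|\tilde H_n-H(\mu_\theta)|/r_n\ge1\mp Z-\epsilon_n$. Therefore
\[
\EE_\pm|\tilde H_n-H(\mu_\theta)|/r_n\ge1\mp\EE_\pm Z-3\epsilon_n .
\]
By b), $\EE_+Z-\EE_-Z\le2\epsilon_n$. Averaging the two inequalities gives $\sup_{\mu\in\cZ}\EE_\mu|\tilde H_n-H(\mu)|\ge(1-4\epsilon_n)r_n$. Jensen's inequality extends this to $s\ge1$, which completes part iii).

\subsubsection{The almost sure lower bound}
Changing the coordinates $\theta_x$ with $x\ge y$ changes $H(\mu_\theta)$ by at most $C\sum_{x\ge y}x^{-p}\ln x$, which tends to zero as $y\to\infty$. We can therefore choose large $n_1<n_2<\cdots$ such that:
\begin{itemize}
\item $\sum_i\epsilon_{n_i}<\infty$ and $\max\Gamma_{n_i}<\min\Gamma_{n_{i+1}}$;
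\item changing the coordinates $x\ge\min\Gamma_{n_{i+1}}$ changes $H(\mu_\theta)$ by at most $r_{n_i}/i$.
\end{itemize}
Draw independent uniform signs $\omega_1,\omega_2,\dots$. Given the signs, draw the blocks $\theta|_{\Gamma_{n_i}}$ independently from $\Pi_{n_i}^{\omega_i}$, and set all other coordinates to $1/\zeta(p)$. Then draw $X_1,X_2,\dots$ from $\mu_\theta$.

Let $\cF_i$ be generated by $X_1^{n_i}$ and by the signs and blocks with index less than $i$. Let $\tilde m_i$ be the value of $m_{n_i}$ when all blocks with index greater than $i$ are reset to $1/\zeta(p)$. This variable is $\cF_i$-measurable. By Lemma~\ref{lem:priors}a) and the Borel--Cantelli lemma,
\begin{equation}\label{eq:signs}
H(\mu_\theta)=\tilde m_i+(\omega_i+o(1))\,r_{n_i}\qquad\text{a.s.}
\end{equation}

Apply Lemma~\ref{lem:priors}b) conditionally on all signs and blocks other than the $i$th. It shows that the laws of the generators of $\cF_i$, given $\omega_i=1$ and given $\omega_i=-1$, are at distance at most $\epsilon_{n_i}$. By Bayes' formula, $\EE|\PP(\omega_i=1|\cF_i)-\frac12|\le\epsilon_{n_i}/2$. Hence $\PP(\omega_i=1|\cF_i)\to\frac12$ a.s.

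Let $\hat\omega_i=1$ if $\tilde H_{n_i}\ge\tilde m_i$, and $\hat\omega_i=-1$ otherwise. The event $\{\hat\omega_i\ne\omega_i\}$ belongs to $\cF_{i+1}$, and its probability given $\cF_i$ tends to $\frac12$. By L\'evy's lemma it occurs infinitely often, almost surely. Along those indices, \eqref{eq:signs} gives $|\tilde H_{n_i}-H(\mu_\theta)|\ge(1-o(1))r_{n_i}$. By Fubini's theorem, part ii) holds with $\mu=\mu_\theta$ for almost every $\theta$. \qed

\subsection{Theorem \ref{th:lil}}
\begin{proof}
For $p\ge2$ we have $r_n=o(n^{-1/2})$. Part i) follows from \eqref{eq:key}, Proposition~\ref{prop:good} and the Hartman--Wintner law.

For ii), let $\mu_0(x)=x^{-p}/\zeta(p)$ and $\sigma_0=\sigma(\mu_0)>0$. Truncate the function $(-\ln\mu_0-H(\mu_0))/\sigma_0$ to a large finite set, adjust its value at $1$, and rescale. This gives a finitely supported $f$ with
\[
\mu_0(f)=0,\qquad\mu_0(f^2)=1,\qquad-\mu_0(f\ln\mu_0)>(1-\epsilon)\sigma_0 .
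\]
Put $\mu_u=(1+uf)\mu_0$. Choose $u_0>0$ so small that, for $|u|\le u_0$, we have $\mu_u\in\cZ$ and
\[
(1-\epsilon)\sigma_0\le\frac{dH(\mu_u)}{du}\le2\sigma_0,\qquad
(1-\epsilon)\sigma(\mu_u)\le\sigma_0,\qquad
\frac{\mu_u(f^2)}{(1\pm u_0\max|f|)^2}\in\Big(\frac12,1+\epsilon\Big).
\]
Draw $U$ uniformly from $[-u_0,u_0]$, and then draw the sample from $\mu_U$.

Let $\Lambda_n(u)=\sum_{j\le n}\ln(1+uf(X_j))$. By the strong law, almost surely $\Lambda_n'(U)/n\to0$, and for large $n$ we have $n/2\le-\Lambda_n''\le(1+\epsilon)n$ on $[-u_0,u_0]$. So the maximizer $\hat u_n$ of $\Lambda_n$ converges to $U$ and is eventually interior. For large $n$, the posterior density of $U$ is then at least
\[
\sqrt{n/(4\pi)}\,\exp\big(-(1+\epsilon)n(u-\hat u_n)^2/2\big),\qquad |u|\le u_0 .
\]
Put $z_n=(1-\epsilon)\sqrt{2\ln\ln n}$ and $t_n=(1-\epsilon)\sigma_0z_n/\sqrt n$. The set of $u$ with $|H(\mu_u)-\tilde H_n|\le t_n$ has length at most $2z_n/\sqrt n$. It therefore misses a subset of $\{|u-\hat u_n|\le(z_n+1)/\sqrt n\}$ of length at least $2/\sqrt n$. Since $(1+\epsilon)(1-\epsilon)^2<1$, almost surely for large $n$,
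\begin{equation}\label{eq:post}
\PP\big(|H(\mu_U)-\tilde H_n|>t_n\,\big|\,X_1^n\big)\ge\pi^{-1/2}e^{-(1+\epsilon)(z_n+1)^2/2}\ge1/\ln n .
\end{equation}

Take $n_i=i^i$ for $i\ge2$. Let $\tilde u_i$ be the average of $f(X_1),\dots,f(X_{n_{i+1}})$, truncated to $[-u_0,u_0]$. Since $\mu_u(f)=u$ and $n_{i+1}/n_i\ge i$, Hoeffding's inequality shows that the events $D_i=\{|\tilde u_i-U|>n_i^{-1/2}\}$ have summable probabilities. The event
\[
A_i=\big\{|H(\mu_{\tilde u_i})-\tilde H_{n_i}|>t_{n_i}-2\sigma_0n_i^{-1/2}\big\}
\]
is determined by $X_1^{n_{i+1}}$. By \eqref{eq:post}, eventually $\PP(A_i|X_1^{n_i})\ge1/(i\ln i)-\PP(D_i|X_1^{n_i})$, and the sum of these terms diverges a.s.

By L\'evy's lemma, infinitely many $A_i$ occur, while only finitely many $D_i$ do. Hence $|H(\mu_U)-\tilde H_{n_i}|>t_{n_i}-4\sigma_0n_i^{-1/2}$ infinitely often. The upper limit in question is thus at least $(1-\epsilon)^2\sigma_0\ge(1-\epsilon)^3\sigma(\mu_U)$ a.s. Fubini's theorem and a change of $\epsilon$ finish the proof.
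\end{proof}

\subsection{Theorem \ref{th:robust}}
\begin{proof}
On $\cG_n$, the bounds \eqref{eq:crude}, \eqref{eq:dev} and \eqref{eq:count} give
\[
0\le\sum_B\hat b_B\le CL^2\sum_x\pi_1(\lambda_x)+CL^8\le CL^2n^\alpha,\qquad 0\le\sum_xb(\lambda_x)\le Cn^\alpha .
\]
By Proposition~\ref{prop:good}, almost surely $|\hat H_n-\bar H_n|\le CL^2n^{-\beta}$ for large $n$. This is $o(n^{-1/2})$ if $p>2$. The Hartman--Wintner law gives both claims.
\end{proof}

\section{Summary and Final Remarks}\label{sec:final}
Under the power tail condition \eqref{eq:tail}, the optimal almost sure error of entropy estimation is $r_n$ for $1<p<2$, and $\sigma(\mu)\sqrt{2\ln\ln n/n}$ for $p\ge2$. A single estimator attains both, with the exact constants, on all of these classes at once.

The bias correction is needed for heavy tails only. By Proposition~\ref{prop:good} and \eqref{eq:count}, the uncorrected estimator $H_n^G$ also satisfies \eqref{eq:lil} when $p\ge2$, so Theorem~\ref{th:lil} says that the correction costs nothing there.

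Three limitations should be noted. The rate $r_n$ relies on both sides of \eqref{eq:tail} and on the given order of the symbols, and we do not claim that the rate in Theorem~\ref{th:robust} is optimal when these are removed. The converse statements exhibit a hard distribution in the class for each estimator; particular members of the class can be easier. Finally, the $o(1)$ terms in the proofs decay slowly, and we have not studied the computation of the estimator or its behavior at moderate sample sizes.

\appendix

\section{Lemma \ref{lem:best}}\label{app:best}
\begin{proof}
Let $q=1/\rho$, and use \eqref{eq:param} on $[k_0,k_1]$. Then
\begin{equation}\label{eq:factor}
t=\frac{w\rho}2\,|1-qe^{i\vartheta}|^2,\qquad \ln t=\ln\frac{w\rho}2-2\sum_{j\ge1}\frac{q^j}j\cos j\vartheta .
\end{equation}
Multiplying by $-t=-\frac w2(\rho+q)+w\cos\vartheta$, we find that for $j\ge2$ the $j$th Chebyshev coefficient of $\phi$ is
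\[
c_j=-wq^j\Big[\frac\rho{j(j-1)}-\frac q{j(j+1)}\Big].
\]
Thus $c_{K+1+j}/a_K\to-(1-q^2)q^j$ as $K\to\infty$, and $|c_{K+1+j}|/a_K\le Cq^j$. By dominated convergence, $-\phi/a_K$ differs by a polynomial of degree at most $K$, plus a term that is uniformly $o(1)$, from
\[
-q\cos K\vartheta+(1-q^2)\sum_{j\ge0}q^j\cos(K+1+j)\vartheta=\mathrm{Re}\Big[z^K\frac{z-q}{1-qz}\Big],\qquad z=e^{i\vartheta}.
\]
The expression in the last bracket has modulus one, and its argument increases from $0$ to $(K+1)\pi$ as $\vartheta$ runs over $[0,\pi]$. Its real part therefore alternates between $1$ and $-1$ at $K+2$ points. By the alternation theorem, its distance from the polynomials of degree at most $K$ equals $1$.
\end{proof}

\section{Lemma \ref{lem:sandwich}}\label{app:sandwich}
\begin{proof}
We modify the classical trigonometric construction of Bernstein and Szeg\H{o} by a factor that vanishes at the endpoints. Let $I=[k_0,k_1]$, $q=1/\rho$, $D=K+1$ and $\epsilon\in(0,1)$. For $0<r<1$ and an integer $M\ge1$, the function
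\[
G_0(z)=\frac{1+r}2\cdot\frac{1-z^2}{1-rz^2}\cdot\frac{1-(rz^2)^M}{1+r^M}
\]
is a real polynomial with $G_0(\pm1)=0$ and $|G_0|\le1$ on the unit circle. Taking $r$ close to $1$ and then $M$ large, we obtain $G_0\ge1-\epsilon$ on $[0,q]$. Put $G(z)=(1-qz)G_0(z)=\sum_jg_jz^j$. This polynomial does not depend on $K$. For $D\ge\deg G$, define
\[
f_+(\vartheta)=\sum_jg_j\cos\big((\tfrac D2-j)\vartheta\big),\qquad
f_-(\vartheta)=\sum_jg_j\sin\big((\tfrac D2-j)\vartheta\big).
\]
For real $\vartheta$, \eqref{eq:factor} gives $f_+^2+f_-^2=|G(e^{i\vartheta})|^2\le2t/(w\rho)$. Also $|f_\pm|\le C_\epsilon|\sin\vartheta|$, because $G(\pm1)=0$.

We have $t-k_0=2w\sin^2(\vartheta/2)$ and $k_1-t=2w\cos^2(\vartheta/2)$. For an integer $j\ge0$, each of
\[
\cos j\vartheta,\qquad\frac{\sin(j+1)\vartheta}{\sin\vartheta},\qquad
\frac{\cos(j+\frac12)\vartheta}{\cos(\vartheta/2)},\qquad\frac{\sin(j+\frac12)\vartheta}{\sin(\vartheta/2)}
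\]
is a polynomial of degree $j$ in $t$. Hence $f_\pm^2=W_\pm P_\pm^2$ is a polynomial in $t$ of degree at most $D$, where $P_\pm$ are real polynomials and
\[
(W_+,W_-)=\begin{cases}\big(1,\ (t-k_0)(k_1-t)\big),&D\text{ even},\\ \big(k_1-t,\ t-k_0\big),&D\text{ odd}.\end{cases}
\]
Since $\sin^2\vartheta/W_\pm$ is bounded, $\|P_\pm\|_I\le C_\epsilon$ uniformly in $K$.

Define $\tilde W_\pm$ by replacing $k_0$ and $k_1$ in $W_\pm$ with $k_0-\eta_0$ and $k_1+\eta_0$. Let $R_\pm=\tilde W_\pm P_\pm^2$. These polynomials are nonnegative on $[k_0-\eta_0,k_1+\eta_0]$. By the uniform bound on $P_\pm$, we can choose $\eta_0\in(0,\epsilon k_0)$, independently of $K$, such that
\begin{equation}\label{eq:Rsum}
R_+(t)+R_-(t)\le(1+\epsilon)\frac{2t}{w\rho}\qquad\text{for }t\in I.
\end{equation}

Now let $t=-s\le0$, so that $\vartheta=i\xi$ with $\xi\ge\gamma$. At such points $\tilde W_\pm/W_\pm\ge1-\epsilon$, and by analytic continuation
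\[
W_\pm P_\pm^2=\pm\tfrac14e^{D\xi}\big[G(e^{-\xi})\pm e^{-D\xi}G(e^\xi)\big]^2 .
\]
Here $G(e^{-\xi})\ge(1-\epsilon)(1-q^2)$, and $e^{-D\xi}|G(e^\xi)|\le C_\epsilon q^{D-\deg G}$. So for large $K$ and all $s\ge0$,
\begin{equation}\label{eq:Rneg}
\pm R_\pm(-s)\ge\tfrac14(1-\epsilon)^4(1-q^2)^2e^{D\xi}.
\end{equation}

Let $Q^\pm$ be the polynomial \eqref{eq:QR} built from $R_\pm(\cdot/\lambda)$. Its degree is at most $K$, and
\[
(Q^\pm-h)(\lambda t)=\lambda R_\pm(t)\int_0^\infty\frac{se^{-\lambda s}\,ds}{(t+s)R_\pm(-s)} .
\]
The signs in \eqref{eq:Rneg} give $Q^-\le h\le Q^+$ on the enlarged interval. For $t\in I$, \eqref{eq:Rsum} and \eqref{eq:Rneg} give
\[
(Q^+-Q^-)(\lambda t)\le\frac{8(1+\epsilon)\lambda}{w\rho(1-\epsilon)^4(1-q^2)^2}\int_0^\infty se^{-D\xi}\,ds .
\]
Finally, the substitution $\xi=\gamma+z/D$ and dominated convergence show that
\[
\int_0^\infty se^{-D\xi}\,ds=w^2\int_\gamma^\infty(\cosh\xi-\cosh\gamma)\sinh\xi\,e^{-D\xi}\,d\xi\sim\frac{w^2\sinh^2\gamma}{\rho^{D}D^2}.
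\]
Since $\sinh\gamma=\rho(1-q^2)/2$, the gap is at most $(2+o(1))(1+\epsilon)(1-\epsilon)^{-4}\lambda a_K$, where the $o(1)$ term does not depend on $\lambda$. Starting with a smaller $\epsilon$ gives the statement.
\end{proof}

\section{Proposition \ref{prop:good}}\label{app:good}
\begin{proof}
For $\lambda_x>0$, put $Y_x=-N_x\psi(N_x)+N_x\ln\lambda_x+N_x-\lambda_x+b(\lambda_x)$. Put $Y_x=0$ otherwise. Since $\sum_x(N_x-\lambda_x)=0$, the quantity inside the absolute value in the proposition equals $\sum_xY_x$.

The counts have the law of independent Poisson variables with means $\lambda_x$, conditioned on their total being $n$. That event has probability at least $1/(e\sqrt n)$. It therefore suffices to bound the probabilities of $\{\nu_B\notin\cC_B\}$ and $\{|\sum_xY_x|>n^{2\alpha/3}\}$ for independent Poisson counts.

In that model, $F_{B,k}$ is a sum of independent indicators with mean $m=\nu_B(\pi_k)$. The Chernoff exponent for a deviation to the level $z$, on either side, is at least $z\ln(z/m)-z+m\ge(\sqrt z-\sqrt m)^2$. Hence each constraint in \eqref{eq:conf} fails for $\nu_B$ with probability at most $2e^{-L^2}$. There are $O(L^5)$ constraints.

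Let $N$ be Poisson with mean $t$. Then $\EE[N\psi(N)]=t\,\EE\psi(N+1)$, and
\[
\frac d{dt}\EE\psi(N+1)=\EE\frac1{N+1}=\frac{1-e^{-t}}t .
\]
Since $\EE\psi(N+1)-\ln t\to0$ as $t\to\infty$, we get $\EE\psi(N+1)=\ln t+\int_t^\infty e^{-z}dz/z=\ln t+b(t)/t$. Therefore $\EE Y_x=0$.

We have $0\le k\ln k-k\psi(k)\le1$ and $0\le k\ln(k/t)-k+t\le(k-t)^2/t$. So $|Y_x|\le2+(N_x-\lambda_x)^2/\lambda_x$, and every moment of this bound is bounded over $\lambda_x\ge1$. For $\lambda_x<1$ we use instead $|Y_x|\le C(N_x^2+\lambda_x)\ln(e/\lambda_x)$, which gives $\EE|Y_x|^s\le C_s\lambda_x\ln^s(e/\lambda_x)$. In both cases $\EE|Y_x|^s\le C_s\min\{1,\lambda_x^{\alpha'}\}$ for $s\ge2$.

By \eqref{eq:count}, Rosenthal's inequality and Fatou's lemma, $\EE|\sum_xY_x|^s\le C_sn^{\alpha s/2}$. Markov's inequality gives $\PP(|\sum_xY_x|>n^{2\alpha/3})\le C_sn^{-\alpha s/6}$, and $s$ is arbitrary.
\end{proof}

\section{Proposition \ref{prop:sum}}\label{app:sum}
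\begin{proof}
By \eqref{eq:xK} and the identity $\gamma\kappa^2=\alpha\beta L$,
\[
x_K^{1-p}=(e\tau n)^{-\beta}K^\beta\exp\Big(-\frac{\gamma\kappa^2}{K-\alpha}\Big).
\]
Hence $x_{K+1}^{1-p}/x_K^{1-p}\to e^\gamma=\rho$ uniformly on $\cK_n$, and there $J_K\sim\frac{\rho-1}{p-1}\,a_Kx_K^{1-p}$. Completing the square gives, for every $K\ge1$,
\begin{equation}\label{eq:gauss}
a_Kx_K^{1-p}=w(e\tau n)^{-\beta}\rho^{-\alpha-2\kappa}\,K^{\beta-2}\exp\Big(-\gamma\frac{(K-\alpha-\kappa)^2}{K-\alpha}\Big).
\end{equation}
On $\cK_n$ we have $K\sim K-\alpha\sim\kappa$. By comparison with a Gaussian integral, the sum of the last factor over $\cK_n$ is asymptotic to $\sqrt{\pi\kappa/\gamma}$. In view of \eqref{eq:rate}, this proves that $\sum_{K\in\cK_n}J_K\sim r_n$.

For $K\notin\cK_n$, use the bound $J_K\le Ca_{K+1}x_{K+1}^{1-p}$. For large $n$, the number $z=|K+1-\alpha-\kappa|$ is at least $\kappa^{2/3}/2$. Therefore $z^2/(K+1-\alpha)\ge z^2/(\kappa+z)\ge z\kappa^{-1/3}/3$. By \eqref{eq:gauss} and two geometric series, these terms sum to at most
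\[
Cn^{-\beta}\rho^{-2\kappa}\,\kappa^{1/3}e^{-\gamma\kappa^{1/3}/6}=o(r_n).\qedhere
\]
\end{proof}

\end{document}
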